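\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Limits on Constructing Phylogenetic Networks for Languages When the Homoplastic States Are Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Warnow, Evans, and Nakhleh showed that a level-1 phylogenetic network for languages, with no cycle shorter than six, can be estimated consistently if the homoplastic character states are known. We study how far this assumption can be removed. Suppose that only cognate classes are observed, that each character has $h\ge 1$ unidentified homoplastic states that can arise on every edge, and that the parameters may vary between edges and between characters. We prove that the unrooted binary tree on $n\ge4$ languages is then identifiable if and only if $n\ge 2h+6$. For the networks above, $2h+8$ languages are necessary and $2h+13$ suffice, and there is a consistent method that runs in polynomial time for fixed $h$. A linear number of languages is needed even when all characters share their parameters: for $h\ge5$ we construct different trees, with edge-specific rates, that give the same distribution on every set of fewer than $h$ languages. For fixed $h$, these trees can be recovered from $O(n^2\log n)$ characters if the homoplastic states are known, but require $\Omega(n^{h-2})$ characters if they are not.
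\end{abstract}

\section{Introduction}

A lexical or morphological character divides a set of languages into cognate classes. Languages may fall in one class because they inherited a form, because one borrowed it from another, or because the form arose more than once. The last possibility, homoplasy, includes parallel semantic shifts, and a class produced in this way need not reflect any shared history.

Warnow, Evans, Ringe, and Nakhleh \cite{wern} proposed a model in which most changes create a state never seen before, while a homoplastic state can arise repeatedly. They proved that without borrowing the tree is identifiable. Warnow, Evans, and Nakhleh \cite{wen} allowed any number of homoplastic states (the WERN 2023 model) and extended identifiability to level-1 networks whose cycles have at least six vertices.

Both results require the investigator to know which states are homoplastic. Those states are set aside, and any two remaining classes give quartet trees that are certain to be correct. This is a strong requirement, since the evidence that a form arose twice may be its conflict with the very phylogeny we wish to estimate. Nor can the homoplastic states be recognized by comparing characters, because the codes given to cognate classes are arbitrary.

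In this article we assume that each character has $h$ homoplastic states, each able to arise on every edge, and that we see only the partition of the languages into classes. It turns out that additional languages can replace the missing knowledge. When parameters may vary between characters, the cost is two languages per homoplastic state: the threshold for binary trees is exactly $2h+6$, and the threshold for the networks of \cite{wen} lies between $2h+8$ and $2h+13$. When all characters share their parameters, we give for $h\ge5$ an example in which one edge of the tree is invisible to every set of fewer than $h$ languages. The same example needs $\Omega(n^{h-2})$ characters on $n$ languages.

Later work has improved on \cite{wen} in other directions. Warnow, Tabatabaee, and Evans \cite{wte} treat cycles of length five for homoplasy-free characters. Classes of networks beyond level-1 are identified from quartet information in \cite{aabr,holt}, and identifiability under nucleotide models is studied in \cite{brits}. For trees, partitions suffice when there is no homoplasy \cite{ms}, and a single nonsingular Markov process identifies the tree when its states are observed by name \cite{chang}. Variation between characters can destroy identifiability \cite{ssh,sv}.

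The closest work in method is that of Casanellas and Steel \cite{cs}, who describe mixtures of equal input models with a fixed stationary distribution in terms of partitions of the leaves. We borrow from that line of work the random cluster description of the equal input model and the use of extreme parameter values to generate all mixtures. In their setting four leaves can already carry informative linear invariants. We know of no earlier bound, upper or lower, on the number of leaves needed when the homoplastic states are unidentified.

Section \ref{sec:found} defines the model. Section \ref{sec:lower} gives the lower bounds and Section \ref{sec:upper} the methods that match or nearly match them. The theorems are proved in the appendix. Sections \ref{sec:practical} and \ref{sec:future} discuss the assumptions and the remaining gaps.

\section{Mathematical Foundations}
\label{sec:found}

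\subsection{Basic terminology}

Let $\mathcal L$ be a set of $n\ge4$ languages. Trees are binary, and are unrooted unless we say otherwise. The \emph{span} $T[B]$ of a set $B$ of leaves is the smallest subtree of $T$ containing $B$. Subtrees are \emph{disjoint} if they share no vertex. A \emph{clade} is the set of leaves on one side of an edge, and a clade with at least two leaves divides into two \emph{subclades}. A \emph{caterpillar} with a given order is a tree in which every proper initial segment of that order is a clade.

Two disjoint nonempty leaf sets whose spans meet have spans that share an edge, since internal vertices have degree three. This gives the following fact.
\begin{itemize}
\item[(S)] If no edge of $T$ separates the disjoint nonempty leaf sets $X$ and $X'$, then some edge has leaves of both $X$ and $X'$ on each side.
\end{itemize}

As in \cite{wen}, a \emph{network} $N$ is a rooted binary genetic tree on $\mathcal L$ with added bidirectional contact edges. \emph{Throughout, its cycles are vertex-disjoint and each has at least six vertices in the unrooted network.} Trees count as networks. By the \emph{unrooted topology} we mean the unrooted graph with its contact edges marked.

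Each cycle has one contact edge. The trees \emph{contained} in $N$ are obtained by deleting from each cycle either the contact edge or one of the two cycle edges adjacent to it. These choices represent no borrowing and borrowing in either direction. We write $Q(N_r)$ for the set of quartet trees displayed by the contained trees. Removing the edges of a cycle divides the leaves into the \emph{parts} of that cycle, one for each of its vertices.

We use two methods from \cite{wen}. The first, \emph{QTC}, outputs $ab|cd$ whenever a character has one known non-homoplastic state at $a,b$ and another at $c,d$. The second is the reconstruction step of \emph{QBTE}. Given $Q(N_r)$, it returns the unrooted topology of $N$, including the contact edges, in polynomial time \cite[Section 3.2.2 and Theorem 2]{wen}.

\subsection{Characters with unknown homoplastic states}

Fix $h\ge1$. The homoplastic states are $1,\dots,h$, and state $i$ has \emph{type} $i$. The other states are the points of the interval $(0,1)$, and have type $0$. A \emph{new} state is drawn uniformly from this interval, and so almost surely arises only once.

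The numerical parameters of a character form a \emph{mechanism}, which consists of the following.
\begin{itemize}
\item Positive probabilities for the three choices at each contact edge. The choices are independent, and a borrowed state is copied unchanged.
\item A distribution for the root state, under which type $0$ has positive probability.
\item A continuous-time Markov chain on each edge other than the contact edges. A state jumps to each other homoplastic state, and to a new state, at positive rates that depend on the edge and on the two types.
\end{itemize}
Characters are independent. In the \emph{common model} they all have the same mechanism. In the \emph{variable model} each draws its mechanism from one unknown distribution, so the common model is a special case. \emph{For each character we observe only the partition of $\mathcal L$ into blocks of languages with equal states.} A feature of $N$ is \emph{identifiable} if the distribution of this partition always determines it.

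Let $S_h(T)$ be the set of partitions of the leaves of $T$ in which, after at most $h$ blocks are discarded, the remaining blocks have disjoint spans. Only \emph{nontrivial} blocks, those with at least two leaves, matter for this condition. For a family $\mathcal F$ of trees put $S_h(\mathcal F)=\bigcup_{T\in\mathcal F}S_h(T)$. We write $S_h(N)$ when $\mathcal F$ consists of the trees contained in $N$.

\begin{lemma}
\label{lem:support}
In either model, the partitions of positive probability are exactly those in $S_h(N)$. In the variable model, every distribution with support $S_h(N)$ arises on $N$ from finitely many mechanisms.
\end{lemma}

\begin{proof}
Each non-homoplastic state occupies a connected subset of the tree down which the character evolves. Discarding the homoplastic blocks therefore leaves disjoint spans.

Conversely, let $P\in S_h(T)$ with $T$ contained in $N$, and assign distinct homoplastic states to the discarded blocks. Every edge of $T$ includes a non-contact edge of $N$, so the following history has positive probability. The root has type $0$, and nothing changes within the spans of the retained blocks. Each leaf of a discarded block acquires its assigned state on its pendant edge. A new state arises on every other edge. This history produces $P$.

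By taking rates very large or very small, and the other probabilities close to $0$ or $1$, we obtain a mechanism that produces $P$ with probability as close to $1$ as we like. Choose one for each $P\in S_h(N)$, and let $A$ be the square matrix whose columns are their distributions. Given a strictly positive probability vector $p$ on $S_h(N)$, take $A$ so close to the identity that $A^{-1}p$ is positive. Its entries sum to $1$, and they are the required mixing weights.
\end{proof}

\section{Indistinguishable trees and networks}
\label{sec:lower}

\subsection{Characters with variable mechanisms}

Call two networks \emph{equivalent} if, in the variable model, every distribution that arises on one also arises on the other. By Lemma \ref{lem:support}, this happens exactly when their sets $S_h$ are equal. For equivalent networks the ambiguity is present at all parameter values.

\begin{theorem}
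\label{thm:lower}
Let $h\ge1$, and consider the variable model.
\begin{enumerate}
\item[(a)] If $n\le 2h+3$, all networks on $\mathcal L$ are equivalent.
\item[(b)] If $4\le n\le 2h+5$, there are two different equivalent trees.
\item[(c)] If $6\le n\le 2h+7$, there are two equivalent networks, each with one contact edge, whose unrooted genetic trees differ.
\end{enumerate}
\end{theorem}

\subsection{Characters with a common mechanism}

Theorem \ref{thm:lower} uses variation between characters. The next example does not. Two trees are \emph{TBR neighbors} if both are obtained from the same pair of trees $T_1,T_2$ by joining the midpoint of an edge of $T_1$ to the midpoint of an edge of $T_2$. If $T_i$ is a single leaf, that leaf is used in place of a midpoint.

\begin{theorem}
\label{thm:common}
Let $h\ge5$, and let $T\ne T'$ be TBR neighbors on $n$ languages. There are a root and a single mechanism for each tree with the following properties.
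\begin{enumerate}
\item[(a)] On every set of fewer than $h$ languages, $T$ and $T'$ give the same distribution of partitions.
\item[(b)] Any method that sees only partitions, and returns the correct tree with probability at least $3/4$ under both $T$ and $T'$, needs at least $n^{h-2}/4$ characters.
\item[(c)] If the homoplastic states are known, then under either tree \emph{QTC} returns exactly its quartet trees, with probability at least $1-1/n$, from $C_hn^2\log n$ characters. Here $C_h$ depends only on $h$.
\end{enumerate}
\end{theorem}

The idea is to place the root on the joining edge and to choose the rates there so that the correlations carried by the homoplastic states cancel the correlation carried by the other states. Any two trees are connected by a sequence of TBR neighbors. Hence, when $4\le n<h$, no nonconstant function of the tree is identifiable, even in the common model.

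\section{Constructing the unrooted topology}
\label{sec:upper}

\subsection{Using up the homoplastic states}

If $h+1$ blocks of a character have pairwise intersecting spans, then $h$ of them are homoplastic, and so every other block is not. Such a character certifies its remaining blocks. The next lemma builds characters of this kind that are possible on one tree but impossible on a competing family of trees.

Let $Y\subseteq\mathcal L$, and let $\mathcal F$ consist of the restrictions to $Y$ of the trees contained in a network. A \emph{clique} is a set of disjoint pairs from $Y$ whose paths intersect pairwise in every tree of $\mathcal F$. Drawing the network in the plane with its leaves on the outer face gives a cyclic order in which the paths of interleaved pairs always meet. Thus any subset of $Y$ of even size can be divided into a clique, by pairing its opposite elements in this order.

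\begin{lemma}
\label{lem:pad}
Let $T$ be a tree on $Y$, and let $K$ be a clique containing two pairs $ab$ and $cd$. Divide the leaves not covered by $K$ into sets $G_1,\dots,G_k$, possibly empty. Let $Z_i\subseteq G_i$ satisfy $Z_i=G_i$ or $|Z_i|>|G_i|/2$, with $Z_i\ne G_i$ for at most $t$ indices, where $t\ge1$. Suppose that $T[ab],T[cd],T[Z_1],\dots,T[Z_k]$ are pairwise disjoint and that
\[
|Y|\ge 2h+2k+t+3 .
\]
Then $S_h(T)\not\subseteq S_h(\mathcal F)$.
\end{lemma}

\begin{proof}
Put $c_0=|K|-2$ and $c_i=\max(|Z_i|-2,0)$ for $i\ge1$. Then $c_i\ge |G_i|/2-1$ if $Z_i=G_i$, and $c_i\ge|G_i|/2-3/2$ otherwise. So
\[
c_0+\dots+c_k\ \ge\ |Y|/2-2-k-t/2\ \ge\ h-1/2 .
\]
The sum is an integer, so there are integers $0\le h_i\le c_i$ with $h_0+\dots+h_k=h$.

Let $K_0$ consist of $ab$, $cd$, and $h_0$ other pairs of $K$. For each $i\ge1$ with $h_i>0$, reserve a group of $h_i+2$ leaves of $Z_i$. Then add to each such group any $h_i$ unused leaves. This requires at most $2h+2k+4\le|Y|$ leaves in all. Divide group $i$ into a clique $K_i$ of $h_i+1$ pairs. At least one of these pairs lies inside $Z_i$.

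Let $P$ have the pairs of these cliques as its nontrivial blocks. On a tree of $\mathcal F$ we can retain at most one pair from each clique, so we must discard at least $(h_0+1)+h_1+\dots+h_k=h+1$ blocks. On $T$ we can retain $ab$, $cd$, and a pair inside $Z_i$ from each $K_i$ with $i\ge1$. This discards only $h$ blocks.
\end{proof}

For trees, this lemma gives a bound that matches Theorem \ref{thm:lower}(b).

\begin{theorem}
\label{thm:tree}
If $T$ and $T'$ are trees on the same $n\ge2h+6$ leaves and $S_h(T)\subseteq S_h(T')$, then $T=T'$.
\end{theorem}

\subsection{\emph{Unlabelled Quartet Tree Calculator} (\emph{UQTC})}

The following method takes the place of \emph{QTC}. Its input is $h$ and the observed partitions, and its output is a set $Q$ of quartet trees.
\begin{itemize}
\item For each four languages, fix a set $Y$ of $2h+13$ languages containing them. Record the set $O_Y$ of partitions of $Y$ induced by the characters.
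\item For every tree $T$ on $Y$ with $S_h(T)\subseteq O_Y$, add the quartet trees of $T$ to $Q$.
\end{itemize}

\begin{theorem}
\label{thm:net}
Let $N$ be a level-1 network on $n\ge2h+13$ languages whose cycles have at least six vertices. In the variable model, the output $Q$ of \emph{UQTC} is almost surely contained in $Q(N_r)$, and equals $Q(N_r)$ with probability tending to $1$ as the number of characters grows. Hence \emph{UQTC} followed by the reconstruction step of \emph{QBTE} is statistically consistent for the unrooted topology of $N$. It runs in polynomial time for fixed $h$, and the degree of the polynomial does not depend on $h$.
\end{theorem}

Together with Lemma \ref{lem:support}, the four theorems give the following.

\begin{corollary}
Let $h\ge1$ and $n\ge4$. In the variable model, the unrooted tree is identifiable among trees if and only if $n\ge2h+6$. The unrooted topology of a level-1 network with cycles of length at least six is identifiable if $n\ge2h+13$, and is not identifiable if $n\le2h+7$. In the common model the two positive statements still hold, and the tree is not identifiable if $n<h$.
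\end{corollary}

\section{Practical considerations}
\label{sec:practical}

The thresholds are within the range of real datasets. With $24$ languages, as in the Indo-European study \cite{rwt}, trees are identifiable for $h\le9$ and networks for $h\le5$. The number $h$ is itself identifiable when $n\ge2h+4$. Indeed, every partition with at most $h+1$ nontrivial blocks is possible, whereas one whose nontrivial blocks form a clique of $h+2$ pairs is not.

The positive results use only the support of the distribution. They therefore persist if some characters have fewer homoplastic states, or none, provided that characters with $h$ of them have positive probability.

The assumption that homoplastic states can arise on every edge cannot simply be dropped. Let two trees differ only in a three-leaf clade, resolved as $((a,b),c)$ in one and as $((a,c),b)$ in the other. Allow one homoplastic state, arising only on the pendant edges of $a,b,c$. On either tree, a partition is possible exactly when its spans are disjoint after discarding any nontrivial block inside $\{a,b,c\}$. At most one other nontrivial block can enter the clade, so the two trees have the same possible partitions. The proof of Lemma \ref{lem:support} then shows that, with variable mechanisms, they give the same distributions for every $n$.

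Finally, \emph{UQTC} waits for many rare partitions, and we do not propose it for data analysis. Theorem \ref{thm:common} shows that some such cost is unavoidable in the worst case. Linguistic judgments about homoplasy are not needed for identifiability in a large family, but they can reduce the number of characters required from $\Omega(n^{h-2})$ to $O(n^2\log n)$.

\section{Future Work}
\label{sec:future}

We have not determined the additive constant for networks, which lies between $8$ and $13$. For trees in the common model, our bounds $h$ and $2h+6$ differ by a factor of about two. The example in Theorem \ref{thm:common} also uses specially chosen edge-specific rates. Fewer languages might suffice in the common model for generic rates, or if one rate matrix governs all edges.

\section*{Appendix}

We recall each theorem in brief and give its proof.

\medskip
\noindent{\bf Theorem 1.} {\em In the variable model, (a) all networks are equivalent if $n\le2h+3$; (b) two different trees are equivalent if $4\le n\le2h+5$; and (c) two networks with one contact edge and different genetic trees are equivalent if $6\le n\le2h+7$.}

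\begin{proof}
(a) Every partition has at most $h+1$ nontrivial blocks, and we may discard all but one.

(b) Let $T$ have a pendant subtree $((a,b),c)$, and obtain $T'$ by replacing it with $((a,c),b)$. A partition has at most $h+2$ nontrivial blocks. So it lies outside $S_h(T)$ exactly when it has $h+2$ of them and their spans meet pairwise. By the Helly property for subtrees, the spans then have a common vertex.

If this vertex is outside the pendant subtree, it is also a common vertex in $T'$. If it is inside, each of the $h+2\ge3$ blocks contains one of $a,b,c$. Each then contains exactly one of them, together with a leaf outside the subtree, so in $T'$ all the spans contain the edge above the subtree. In both cases the partition lies outside $S_h(T')$. By symmetry, $S_h(T)=S_h(T')$.

(c) Take a cycle $v_1\cdots v_6$ and attach a tree with leaf set $C_i$ to each $v_i$. Let $C_2,C_3,C_4$ be single leaves, and let each of $C_1,C_5,C_6$ have between $1$ and $h+1$ leaves. This is possible because $3\le n-3\le2h+4\le3h+3$. Put the root on the pendant edge of $C_3$. Let $N$ have contact edge $v_5v_6$, and let $N'$ have contact edge $v_6v_1$.

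Write $T_{ij}$ for the tree obtained by deleting $v_iv_j$. Then $N$ contains $T_{45},T_{56},T_{61}$, and $N'$ contains $T_{56},T_{61},T_{12}$. The genetic trees $T_{56}$ and $T_{61}$ differ. The reflection fixing $v_3$ and $v_6$ exchanges the roles of the two networks, so it is enough to prove $S_h(T_{12})\subseteq S_h(N)$.

Let $P\in S_h(T_{12})$ have $\ell$ nontrivial blocks. Then $\ell\le h+3$, and we may assume $\ell\ge h+2$. Choose a set $\mathcal I$ of $\ell-h\in\{2,3\}$ nontrivial blocks with disjoint spans in $T_{12}$. If these spans omit one of the edges $v_4v_5,v_5v_6,v_6v_1$, then they lie in a tree contained in $N$, and we are done. Otherwise all three edges belong to the span of a single block $B\in\mathcal I$. If every other block of $\mathcal I$ lies within one part, then $\mathcal I$ has disjoint spans in every $T_{ij}$, and we are again done.

In the remaining case another block of $\mathcal I$ meets two parts. Its span avoids $v_4,v_5,v_6,v_1$, so this block is $C_2\cup C_3$. Since the span of $B$ uses $v_4v_5$, we have $C_4\subseteq B$. The $h$ nontrivial blocks outside $\mathcal I$ therefore lie in $C_1\cup C_5\cup C_6$.

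If $\mathcal I$ has a third block, that block lies within one part, which has at most $h-1$ other leaves. So some nontrivial block $B'\notin\mathcal I$ avoids that part. If there is no third block, take any nontrivial $B'\notin\mathcal I$. Replacing $B$ by $B'$ gives $\ell-h$ blocks with disjoint spans in $T_{45}$, and so $P\in S_h(N)$.
\end{proof}

\noindent{\bf Theorem 2.} {\em For $h\ge5$, any two TBR neighbors have mechanisms that (a) agree on all sets of fewer than $h$ languages and (b) take at least $n^{h-2}/4$ characters to distinguish, although (c) $C_hn^2\log n$ characters suffice if the homoplastic states are known.}

\begin{proof}
\emph{Step 1: a signed measure with vanishing moments.}
For $0\le i\le h$ let
\[
\sigma_i=(-1)^i\binom hi g(i),
\]
where $g(i)=1$ for all $i$, or $g(i)=2h-1-2i$ for all $i$. The two choices give the same signs except at $i=h$, so one of them makes $\prod_i\sigma_i>0$. Use that one, and note that $\sigma_0>0$.

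Put $w_i=i\lambda$ for $1\le i\le h$, and $w_0=1-\sum_{i\ge1}w_i$. Fix $\lambda>0$ so small that $w_0>0$ and $\sum_{i=0}^h w_i^2/\sigma_i>0$. Let $\pi$ and $\sigma$ be the measures on states that give type $i$ the masses $w_i$ and $\sigma_i$, respectively, spread uniformly in the case of type $0$.

Write $\mu(x)=\pi(\{x\})$. Then $\mu(x)=i\lambda$ when $x$ has type $i$, including $i=0$. The $h$th finite difference of a polynomial of degree less than $h$ is zero, so (with $0^0=1$)
\begin{equation}
\label{eq:mom}
\int\mu^r\,d\sigma=0\qquad(0\le r\le h-2).
\end{equation}

\emph{Step 2: the two edges at the root.}
Draw the root state from $\pi$. We construct chains on the two edges below the root so that the states at its children have joint distribution
\begin{equation}
\label{eq:joint}
\pi\otimes\pi+\delta\Delta,\qquad
\Delta=\sigma^{\rm diag}-\sigma\otimes\pi-\pi\otimes\sigma,
\end{equation}
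for some $\delta>0$. Here $\sigma^{\rm diag}$ is the image of $\sigma$ under $x\mapsto(x,x)$.

On $L^2(\pi)$, let $\Pi$ be the projection onto the constants, and let $\Theta$ be multiplication by $\theta_i=\sigma_i/w_i$ on states of type $i$. Put $E=(I-\Pi)\Theta(I-\Pi)$. The space is the orthogonal sum of the constants, the space $\mathcal V$ of mean-zero functions of the type, and the space $\mathcal W$ of mean-zero functions that vanish on the homoplastic states. The operator $E$ preserves these spaces and acts on $\mathcal W$ as the scalar $\theta_0>0$. Cramer's rule, applied to $\Theta$ on functions of the type, gives
\[
\det(E|_{\mathcal V})=\Big(\prod_i\theta_i\Big)\langle 1,\Theta^{-1}1\rangle
=\Big(\prod_i\theta_i\Big)\sum_i\frac{w_i^2}{\sigma_i}>0 .
\]
By the polar decomposition, $E|_{\mathcal V}=e^{A_1}e^{A_2}$ with $A_1$ real symmetric and $A_2$ real skew-symmetric. On the three summands define
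\[
L_1=0\oplus A_1\oplus(\log\theta_0)I,\qquad L_2=0\oplus A_2\oplus0,
\]
and set $\Lambda_k=R(\Pi-I)+L_k$ for $k=1,2$.

Each $L_k$ kills constants, preserves functions of the type, and is scalar on $\mathcal W$. Hence there are real numbers $b^k_{ij}$, independent of $R$, such that for $x$ of type $i$,
\[
\Lambda_kf(x)=\sum_{j=0}^h(Rw_j+b^k_{ij})\big(\bar f_j-f(x)\big),
\]
where $\bar f_j$ is the average of $f$ over type $j$. Fix $R$ so large that all these coefficients are positive. Then $\Lambda_1$ and $\Lambda_2$ generate chains of the kind allowed in a mechanism. Run them for unit time on the two edges.

The operator $e^{\Lambda_1}$ is self-adjoint, and $e^{\Lambda_1}e^{\Lambda_2}=\Pi+e^{-2R}E$. So the states $x,y$ at the children satisfy
\[
\mathbb E[f(x)f'(y)]=\langle e^{\Lambda_1}f,e^{\Lambda_2}f'\rangle
=\Pi f\cdot\Pi f'+e^{-2R}\int(f-\Pi f)(f'-\Pi f')\,d\sigma .
\]
Since $\sigma$ has total mass zero, this is \eqref{eq:joint} with $\delta=e^{-2R}$. Both marginals are $\pi$. Everything chosen so far depends only on $h$.

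\emph{Step 3: the correlation is invisible.}
Let $(x,y)$ have distribution \eqref{eq:joint}, and let $z_1,\dots,z_j$ be further independent draws from $\pi$, where $j\le h-3$. We claim that the pattern of equalities among $x,y,z_1,\dots,z_j$ is distributed as if all were independent draws from $\pi$.

By M\"obius inversion it suffices to consider, for each partition of these variables, the event that they are constant on each block. Given $(x,y)$, this event has probability $C\mu(x)^r\mu(y)^s$ with $r+s\le j$, or $C\,\mathbf 1_{\{x=y\}}\mu(x)^r$ with $r\le j$, where $C$ is a constant. Apart from the factor $C$, the integrals of these functions against $\Delta$ are
\[
\int\mu^{r+s}d\sigma-\int\mu^rd\sigma\int\mu^sd\pi-\int\mu^rd\pi\int\mu^sd\sigma
\]
and
\[
\int\mu^rd\sigma-2\int\mu^{r+1}d\sigma .
\]
Both vanish by \eqref{eq:mom}, which proves the claim.

\emph{Step 4: the other edges.}
Give every edge of $T_1$ and $T_2$ length $n^{-2}$, so that their total length is at most $2/n$. Root each of $T$ and $T'$ on its joining edge, and use Step 2 there. On $T_1\cup T_2$, redraw the state from $\pi$ at the points of a Poisson process of rate $1$. This is the equal input process, and its rates are positive.

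Condition on the Poisson points, using the same points for $T$ and $T'$. They cut $T_1\cup T_2$ into pieces of constant state. The two pieces containing the children of the root have states distributed as in \eqref{eq:joint}, and the other pieces have independent states drawn from $\pi$. Call the distribution obtained by making \emph{all} pieces independent the \emph{reference distribution}. It is the same for $T$ and $T'$.

(a) Let $|Y|\le h-1$, and consider the pieces that meet $Y$. If they include both special pieces, there are at most $h-3$ others, and Step 3 applies. If not, their states are already independent draws from $\pi$. In either case the partition of $Y$ has the reference distribution.

(b) If there are at most $h-3$ Poisson points, Step 3 applies to all the pieces. So the total variation distance between the partition distributions of $T$ and $T'$ is at most the probability of $h-2$ or more points. This is at most $(2/n)^{h-2}/(h-2)!\le2n^{2-h}$. With $M$ characters the distance is at most $2Mn^{2-h}$, and a method with the stated accuracy requires it to be at least $1/2$.

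(c) Let $e$ be an internal edge of the unrooted tree. If $e$ is the joining edge, consider the event that the children of the root have different states of type $0$ and there are no Poisson points. Otherwise, consider the event that they have the same state of type $0$, and that the only Poisson point lies on $e$ and produces a new state. Each event has probability at least $c_hn^{-2}$, for some $c_h>0$ depending only on $h$. When it occurs, \emph{QTC} outputs every quartet tree separated by $e$. Since \emph{QTC} outputs no false quartet trees, it fails with probability at most $n\exp(-c_hM/n^2)$.
\end{proof}

\noindent{\bf Theorem 3.} {\em If $T,T'$ are trees on $n\ge2h+6$ leaves and $S_h(T)\subseteq S_h(T')$, then $T=T'$.}

\begin{proof}
Choose an internal vertex $v$ of $T'$ whose three branches have leaf sets $X_1,X_2,X_3$ of size at most $n/2$, with $X_1$ the largest. Then $X_2$ and $X_3$ have size less than $n/2$.

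\emph{Step 1: $T$ has a vertex with the same three branches.}
Let $ab$ and $cd$ be disjoint pairs whose paths in $T'$ pass through $v$, with at least one of the four leaves in $X_1$. We claim that their paths meet in $T$.

Each branch has at most $(n-1)/2$ of the other $n-4$ leaves. A complete multipartite graph with $p$ vertices and largest class of size $q$ has a matching of size $\min(\lfloor p/2\rfloor,p-q)$. Here $p=n-4$ and $p-q\ge(n-7)/2>h-1$, so we can find $h$ further disjoint pairs through $v$. The partition whose nontrivial blocks are these $h+2$ pairs is outside $S_h(T')$. It would be in $S_h(T)$ if $T[ab]$ and $T[cd]$ were disjoint. This proves the claim.

By the claim and (S), $X_1$ is a clade of $T$, and so is $X_2\cup X_3$. If the subclades of the latter were not $X_2$ and $X_3$, one subclade would contain some $a\in X_2$ and $b\in X_3$. Taking $c$ in the other subclade and $d\in X_1$ would contradict the claim.

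\emph{Step 2: the rooted subtrees on each branch agree.}
Suppose that they differ on a branch $X$. Call the other two branches $Z$ and $Z'$, where $|Z|\ge|Z'|$. We obtain a contradiction from Lemma \ref{lem:pad} with $\mathcal F=\{T'\}$ and $k=t=1$, which requires $n\ge2h+6$.

If the two subtrees differ as unrooted trees, then $T$ displays a quartet tree $ab|cd$ within $X$ that $T'$ does not. Take $K=\{ab,cd\}$ and $Z_1=Z\cup Z'$. This set has at least $n/2$ of the $n-4$ uncovered leaves, and its span avoids both paths.

Otherwise the subtrees differ only in their roots, so $X$ has different subclades in $T$ and $T'$. Choose $a,b$ in the same subclade in $T$ but in different subclades in $T'$. Choose $c$ in the other subclade in $T$, and $d\in Z'$. Form $K$ from $ab$ and $cd$ by pairing each remaining leaf of $X$ with an unused leaf outside $X$, exhausting $Z'$ before using $Z$. There are enough leaves because $|X|\le n/2$.

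In $T'$ all these paths pass through the root of the subtree on $X$, so $K$ is a clique. Let $Z_1$ be the set of uncovered leaves of $Z$. It contains all the uncovered leaves or a strict majority of them, and $T[ab],T[cd],T[Z_1]$ are pairwise disjoint. So the lemma applies in this case too.
\end{proof}

\noindent{\bf Theorem 4.} {\em For a level-1 network on $n\ge2h+13$ languages with cycles of length at least six, \emph{UQTC} outputs only members of $Q(N_r)$ and outputs all of them in the limit. With \emph{QBTE} it gives a consistent estimator that runs in polynomial time for fixed $h$.}

\begin{proof}
Fix $Y$ with $|Y|=2h+13$, and let $\mathcal F$ consist of the restrictions to $Y$ of the trees contained in $N$. Let $T$ be a tree on $Y$ with $S_h(T)\subseteq S_h(\mathcal F)$. In Steps 1--3 we prove that every quartet tree of $T$ is displayed by a member of $\mathcal F$.

\emph{Step 1: separations pass from $\mathcal F$ to $T$.}
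Let $Y$ be the disjoint union of $X,X',U,V$, where $X,X'$ are nonempty and each of $U,V$ is empty or a clade of $T$. Suppose that every tree of $\mathcal F$ has an edge separating $X$ from $X'$. We claim that $T$ has one too.

Suppose not, and assume $|X|\le|X'|$. By (S), some edge of $T$ has leaves of both sets on each side. For side $i\in\{1,2\}$, choose $a_i\in X$ on that side, and let $X'_i$ be the set of leaves of $X'$ there. Root $T[X'_i\cup\{a_i\}]$ at $a_i$. Its first branching vertex divides $X'_i$ into sets $B_i$ and $B'_i$ with $1\le|B_i|\le|B'_i|$. If $|X'_i|=1$, put instead $B_i=X'_i$ and $B'_i=\emptyset$. Choose $b_i\in B_i$. The spans of
\[
\{a_1,b_1\},\quad\{a_2,b_2\},\quad B'_1,\quad B'_2,\quad U,\quad V
\]
are pairwise disjoint in $T$.

Extend $a_1b_1,a_2b_2$ to a matching $K$ of all of $X$ into $X'$, exhausting $B_1\cup B_2$ before using $B'_1\cup B'_2$. Then $K$ is a clique. For $i=1,2$, let $G_i$ be the set of uncovered leaves of $X'_i$, and let $Z_i=G_i\cap B'_i$. This is all of $G_i$ or a strict majority of it. Put $G_3=Z_3=U$ and $G_4=Z_4=V$. Lemma \ref{lem:pad} with $k=4$ and $t=2$ gives a contradiction.

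\emph{Step 2: finding a false quartet tree of a simple form.}
Suppose that $T$ displays a quartet tree displayed by no member of $\mathcal F$. By Step 1 with $U=V=\emptyset$, every split of $Y$ given by a cut edge of $N$ is a split of $T$. So no cut edge divides the four leaves into two pairs, and they lie in four different parts of some cycle.

Intersect the parts of this cycle with $Y$. Let $U,V$ be those at the ends of the contact edge, which may be empty. Let $A_1,\dots,A_m$ be the other nonempty ones, so that the cyclic order is $U,A_1,\dots,A_m,V$ and $m\ge2$. Each nonempty part is a clade of $T$. Contract each to a leaf, and call the resulting tree $T^*$. By Step 1, applied to $A_1\cup\dots\cup A_i$ and $A_{i+1}\cup\dots\cup A_m$ for each $i<m$, the restriction of $T^*$ to $A_1,\dots,A_m$ is the caterpillar with that order.

On the parts, the members of $\mathcal F$ induce the caterpillars obtained by cutting the cyclic order next to the position of $U$ or of $V$. They agree with $T^*$ on the $A_i$, so the false quartet tree involves $U$ or $V$. For four parts that include $U$ or $V$, cutting on either side of that part gives both quartet trees whose pairs do not interleave. Hence the pairs of the false quartet tree interleave, and $T^*$ displays one of
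\begin{enumerate}
\item[(i)] $WA_j|A_iA_l$, with $W\in\{U,V\}$ and $i<j<l$;
\item[(ii)] $VA_i|UA_j$, with $i<j$.
\end{enumerate}
Call the path from $A_1$ to $A_m$ in $T^*$ the \emph{spine}. Each subtree hanging from the spine contains at most one $A_j$.

In case (i), $W$ lies in the hanging subtree that contains $A_j$. So $T^*$ displays $WA_j|A_{j-1}A_{j+1}$. After these two paths are removed, the other leaves lie in at most three components: one containing $A_1,\dots,A_{j-2}$, one containing $A_{j+2},\dots,A_m$, and one containing the other of $U,V$.

Now suppose that (ii) occurs and (i) does not. No hanging subtree contains both an $A_j$ and one of $U,V$, and by (ii) none consists of $U$ and $V$. So every hanging subtree is a leaf, and $T^*$ is a caterpillar whose order begins with $A_1$ and ends with $A_m$. By (ii), $V$ precedes $U$. Let $A_p$ immediately precede $V$, and let $A_q$ immediately follow $U$. Then $p<q$, and $T^*$ displays $VA_p|UA_q$. After these two paths are removed, the other leaves again lie in at most three components.

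In both cases we have found four parts such that $T^*$ displays $C_1C_2|C_3C_4$ and the two pairs interleave in the cyclic order. Moreover, the rest of $Y$ is divided into sets $G_1,G_2,G_3$, possibly empty, whose spans in $T$ are disjoint from each other and from $T[C_1\cup C_2]$ and $T[C_3\cup C_4]$.

\emph{Step 3: the contradiction.}
Match leaves of $C_1$ with leaves of $C_2$ until one of the two parts is exhausted, and do the same for $C_3$ and $C_4$. Then match the two remainders with each other until one is exhausted. The resulting set $K$ is a clique. Indeed, a $C_1C_2$ pair and a $C_3C_4$ pair interleave, and any other two pairs both use the cut edge of some part. Let $ab$ be the first $C_1C_2$ pair and $cd$ the first $C_3C_4$ pair.

At most one of the four parts has uncovered leaves, and we call the set of these leaves $G_4$. If there is such a part, choose the matching so that it uses the smaller of the part's two subclades in $T$ first, and let $Z_4$ consist of the uncovered leaves of the other subclade. Otherwise put $Z_4=\emptyset$. Then $Z_4$ is all of $G_4$ or a strict majority of it, and its span avoids $T[ab]$ and $T[cd]$. Put $Z_i=G_i$ for $i\le3$. Lemma \ref{lem:pad} with $k=4$ and $t=1$ contradicts $S_h(T)\subseteq S_h(\mathcal F)$.

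\emph{Step 4: consistency and running time.}
A partition in $S_h(N)$ restricts to one in $S_h(\mathcal F)$, and a partition in $S_h(\mathcal F)$ extends by singletons to one in $S_h(N)$. So, by Lemma \ref{lem:support}, the partitions of $Y$ with positive probability form exactly $S_h(\mathcal F)$.

Almost surely $O_Y\subseteq S_h(\mathcal F)$, and Steps 1--3 then give $Q\subseteq Q(N_r)$. With probability tending to $1$, we have $O_Y=S_h(\mathcal F)$ for every chosen $Y$. Every member of $\mathcal F$ then passes the test, so $Q=Q(N_r)$, and the reconstruction step of \emph{QBTE} returns the unrooted topology of $N$.

There are $O(n^4)$ sets $Y$. Each requires one pass through the characters, followed by a computation whose size depends only on $h$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{aabr}
E.~S. Allman, C.~An\'e, H.~Ba\~nos, and J.~A. Rhodes.
Beyond level-1: identifiability of a class of galled tree-child networks.
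arXiv:2504.21116, 2025.

\bibitem{brits}
J.~Brits, N.~Holtgrefe, L.~van Iersel, and S.~Martin.
On tree-network distinguishability and full identifiability of phylogenetic networks.
arXiv:2607.12919, 2026.

\bibitem{cs}
M.~Casanellas and M.~Steel.
Phylogenetic mixtures and linear invariants for equal input models.
arXiv:1602.04671, 2016.

\bibitem{chang}
J.~T. Chang.
Full reconstruction of Markov models on evolutionary trees: identifiability and consistency.
{\em Mathematical Biosciences}, 137:51--73, 1996.

\bibitem{holt}
N.~Holtgrefe, E.~S. Allman, H.~Ba\~nos, L.~van Iersel, V.~Moulton, J.~A. Rhodes, and K.~Wicke.
Distinguishing phylogenetic level-2 networks with quartets and inter-taxon quartet distances.
arXiv:2507.17308, 2025.

\bibitem{ms}
E.~Mossel and M.~Steel.
A phase transition for a random cluster model on phylogenetic trees.
{\em Mathematical Biosciences}, 187:189--203, 2004.

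\bibitem{rwt}
D.~Ringe, T.~Warnow, and A.~Taylor.
Indo-European and computational cladistics.
{\em Transactions of the Philological Society}, 100(1):59--129, 2002.

\bibitem{ssh}
M.~A. Steel, L.~A. Sz\'ekely, and M.~D. Hendy.
Reconstructing trees when sequence sites evolve at variable rates.
{\em Journal of Computational Biology}, 1:153--163, 1994.

\bibitem{sv}
D.~\v{S}tefankovi\v{c} and E.~Vigoda.
Phylogeny of mixture models: robustness of maximum likelihood and non-identifiable distributions.
{\em Journal of Computational Biology}, 14:156--189, 2007.

\bibitem{wen}
T.~Warnow, S.~N. Evans, and L.~Nakhleh.
Progress on constructing phylogenetic networks for languages.
arXiv:2306.06298, 2023.

\bibitem{wern}
T.~Warnow, S.~N. Evans, D.~Ringe, and L.~Nakhleh.
A stochastic model of language evolution that incorporates homoplasy and borrowing.
In {\em Phylogenetic Methods and the Prehistory of Languages}, pages 75--90. McDonald Institute for Archaeological Research, 2006.

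\bibitem{wte}
T.~Warnow, Y.~Tabatabaee, and S.~N. Evans.
Advances in estimating level-1 phylogenetic networks from unrooted SNPs.
{\em Journal of Computational Biology}, 2025.

\end{thebibliography}
\end{document}
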